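# A Short Proof of the Minimax Testing Bound for the Bradley-Terry-Luce Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bradley-Terry-Luce (BTL) model explains pairwise comparisons among $n$ agents through one skill score per agent. Makur and Singh studied how to test this model from $k$ comparisons per observed pair. Their main theorem bounds the critical threshold of the problem by $\varepsilon_{\mathsf c}^2=O(h^3/(\xi^4nk))$, where $h$ bounds the principal ratio and $\xi$ bounds the edge expansion, provided that $n$, $k$, and the maximum degree are large enough. We give a short, self-contained proof of the stronger bound $\varepsilon_{\mathsf c}^2\le 2^{12}h^3/(nk)$, valid for every connected graph and every $k\ge2$. The test thresholds the debiased squared distance from the data to the class of BTL models. Its analysis needs one summation by parts, the monotonicity of nearest-point maps, and second moments. It uses no spectral gaps, exponential tail bounds, or sample splitting. For completeness, we also derive the matching lower bound on complete graphs.

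**Index Terms.** Bradley-Terry-Luce model, hypothesis testing, minimax risk, minimum distance test.

## I. Introduction

Sports results, consumer surveys, and human evaluations of language models all take the form of pairwise comparisons. The standard model for such data is the *Bradley-Terry-Luce* (BTL) model [1], [2], in which agents $1,\dots,n$ have scores $\alpha_1,\dots,\alpha_n>0$ and

$$
\mathbb P(j\text{ beats }i)=\frac{\alpha_j}{\alpha_i+\alpha_j}.
$$

This formula rules out both cyclic preferences and home advantage, so it is natural to test it before relying on the fitted scores.

Makur and Singh [3] posed this as a minimax testing problem on a fixed observation graph. Their main result [3, Theorem 2] states that the critical threshold satisfies

$$
\varepsilon_{\mathsf c}^2\le\frac{c\,h^3}{\xi^4\,nk}
\quad\text{if}\quad
n\ge c',\quad k\ge\max\Big\{2,\frac{c''h\log n}{d_{\max}\xi^4}\Big\},\quad d_{\max}\ge(\log n)^4,
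\tag{1}
$$

where $c,c',c''$ are constants and the other symbols are defined in Section II. Our objective is to prove (1) by elementary means, with its full dependence on $h$ and $\xi$ and including the case $k=2$.

### A. Related Literature

Two earlier arguments lead to bounds of this kind. The proof in [3] plugs the spectral estimate of the scores [4] into a quadratic statistic. It controls the estimate through eigenvector perturbation and a Cheeger inequality for non-reversible chains. It then controls the dependence between the estimate and the data through sharp matrix concentration [5].

The second and simpler argument, also due to Makur and Singh [6, Theorem 3.2], is the closest work to ours. It treats generalized Thurstone models and already dispenses with expansion and degree conditions. It fits the model by maximum likelihood on half of the sample and evaluates a statistic on the other half. Its analysis rests on error bounds for the maximum likelihood estimator under model mismatch. That result does not contain (1): it needs at least four comparisons per ordered pair, assumes that all probabilities stay away from $0$ and $1$, and measures separation differently. More recently, Singh and Davidov [7] studied lack-of-fit tests based on residual sums of squares for real-valued comparisons, where the null model is linear.

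Our ingredients have the following sources.

- Minimizing a debiased quadratic statistic over a composite null is a standard device in nonparametric testing [8, Section 6.2]. Unbiased estimates of squared distances between comparison models appear in [3], [6], [9].
- The reversibility of the Markov chain of a BTL model comes from [4]. We combine it with the usual Dirichlet form identity [10].
- The quantity bounded in Lemma 2 is Efron's covariance penalty [11]. The monotonicity of nearest-point maps is classical, and is related to this penalty in [12].
- Lemma 2 is a one-sided relative of the Ledoux-Talagrand contraction principle [13], which we prove directly by Chebyshev's association argument. Its last step, a projection of the noise onto score differences, follows the analysis of BTL estimation in [14].

### B. Main Contributions

1. We bound the separation distance of [3] by the Euclidean distance to the BTL class, with no assumption on the comparison model (Theorem 1). One summation by parts replaces the Lagrangian and perturbation argument of [3, Theorem 1].
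2. We prove (1) without the factor $\xi^{-4}$ and with $k\ge2$ as the only side condition (Theorem 2). The dependence between the fitted model and the data is the main obstacle in [3] and the reason for sample splitting in [6]. We handle it by observing that each fitted probability is monotone in the corresponding observed frequency.

None of the proofs below relies on a result from the works cited above.

### C. Outline

Section II describes the problem and Section III states the results. Sections IV and V contain the entire proof of the main theorem. Section VI proves the lower bound, and Section VII concludes. The Appendix gives a variant of the test that requires only convex optimization.

### D. Notational Preliminaries

We write $[n]=\{1,\dots,n\}$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, and $\|\cdot\|_\infty$ denote the Euclidean inner product, the Euclidean norm, and the maximum norm. Scalar functions act on vectors entrywise. Sums over $e$ or $(i,j)$ run over the edge set $\mathcal E$ defined next.

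## II. Formal Setup and Goal

We use the setting of [3], written with vectors indexed by edges. Let $n\ge2$, and let $\mathcal G=([n],\mathcal E)$ be a connected graph. Here, $\mathcal E$ is a symmetric set of ordered pairs of distinct agents.

**Definition 1** (Pairwise Comparison Model). A *pairwise comparison model* is a vector $p\in(0,1)^{\mathcal E}$, where $p_{ij}$ is the probability that $j$ wins an "$i$ vs. $j$" comparison. We do not require $p_{ij}+p_{ji}=1$.

The data $\mathcal Z$ consist of independent variables $Z_{m,e}\sim\mathsf{Bernoulli}(p_e)$ for $e\in\mathcal E$ and $m\in[k]$. We write $\hat p_e\triangleq\frac1k\sum_{m=1}^k Z_{m,e}$.

**Definition 2** (Canonical Markov Matrix). Let $d_{\max}$ be the maximum degree of $\mathcal G$ after a self-loop is added at each vertex. The *canonical Markov matrix* of $p$ is the row stochastic matrix $S$ with $S_{ij}=p_{ij}/(2d_{\max})$ for $(i,j)\in\mathcal E$, and with all other off-diagonal entries zero.

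Since $S$ is irreducible, it has a unique stationary distribution $\pi$, which is positive and satisfies

$$
\forall i\in[n],\quad \sum_{j:(i,j)\in\mathcal E}\pi_ip_{ij}=\sum_{j:(i,j)\in\mathcal E}\pi_jp_{ji}.
\tag{2}
$$

The models considered in [3] obey two assumptions, with given parameters $\xi>0$ and $h\ge1$.

**Assumption 1** (Edge Expansion). For every $A\subseteq[n]$, we have $\sum_{i\in A,\,j\notin A}\pi_iS_{ij}\ge\xi\min\{\pi(A),1-\pi(A)\}$.

**Assumption 2** (Bounded Principal Ratio). We have $\max_i\pi_i\le h\min_i\pi_i$.

Taking $A$ to be a single agent of smallest mass shows that Assumption 1 can hold only if $\xi\le1$. We therefore assume $\xi\le1$ throughout. The goal is to decide from $\mathcal Z$ whether $p$ is a BTL model.

## III. Main Results and Discussion

### A. Minimax Formulation and Decision Rule

The *separation distance* of [3] is

$$
D(p)\triangleq\frac1{\|\pi\|_\infty}\Big(\sum_{(i,j)}\big((\pi_i+\pi_j)p_{ij}-\pi_j\big)^2\Big)^{1/2}.
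$$

In the matrix notation of [3], this is $\|\Pi P+P\Pi-\mathcal P_{\mathcal E}(\mathbf 1_n\pi^{\mathrm T})\|_{\mathrm F}/\|\pi\|_\infty$, because the diagonal of that matrix vanishes.

Among the models satisfying Assumptions 1 and 2, let $\mathcal M_0$ consist of those with $D(p)=0$, and let $\mathcal M(\epsilon)$ consist of those with $D(p)\ge n\epsilon$. The *minimax risk* and the *critical threshold* are

$$
\mathcal R_{\mathsf m}[\mathcal G,\epsilon]\triangleq\inf_\Phi\Big\{\sup_{p\in\mathcal M_0}\mathbb P_p(\Phi=1)+\sup_{p\in\mathcal M(\epsilon)}\mathbb P_p(\Phi=0)\Big\},
$$

$$
\varepsilon_{\mathsf c}\triangleq\inf\big\{\epsilon>0:\mathcal R_{\mathsf m}[\mathcal G,\epsilon]\le\tfrac12\big\}.
$$

Here, $\Phi$ ranges over all possibly randomized $\{0,1\}$-valued tests, and a supremum over an empty class is $0$.

Define the compact set of BTL models with score ratio at most $h$, and the distance to it, by

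$$
\mathsf{BTL}_h\triangleq\Big\{\Big(\frac{\alpha_j}{\alpha_i+\alpha_j}\Big)_{(i,j)\in\mathcal E}:\alpha\in[1,h]^n\Big\},
\qquad
\rho(p)\triangleq\min_{b\in\mathsf{BTL}_h}\|p-b\|.
$$

If $p\in\mathcal M_0$, then $p_{ij}=\pi_j/(\pi_i+\pi_j)$, and so $\rho(p)=0$ by Assumption 2. The first theorem shows that $\rho(p)$ is large under the alternative.

**Theorem 1** (Distance to the BTL Class). *For every pairwise comparison model $p$ and every $h\ge1$,*

$$
D(p)\le4\sqrt h\,\rho(p).
$$

Theorem 1 is proved in Section IV. The corresponding inequality in [3, Theorem 1] has a factor of order $h^3/\xi^2$ in place of $4\sqrt h$.

It thus suffices to estimate $\rho(p)^2$. For $k\ge2$, define

$$
U(b)\triangleq\|\hat p-b\|^2-\sum_e\frac{\hat p_e(1-\hat p_e)}{k-1},
\qquad
T\triangleq\min_{b\in\mathsf{BTL}_h}U(b).
\tag{3}
$$

The subtracted sum makes $U(b)$ unbiased for $\|p-b\|^2$. Our decision rule is

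$$
\Phi(\mathcal Z)=\mathbb 1\{T\ge128s^2\},\qquad\text{where } s\triangleq h\sqrt{n/k}.
\tag{4}
$$

### B. Upper Bound on Critical Threshold

**Theorem 2** (Upper Bound on $\varepsilon_{\mathsf c}$). *For every connected graph on $n\ge2$ vertices, every $k\ge2$, every $h\ge1$, and every $\xi\in(0,1]$,*

$$
\varepsilon_{\mathsf c}^2\le\frac{2^{12}\,h^3}{nk}.
$$

Theorem 2 is proved in Section V. Since $\xi\le1$, it implies (1). It also removes the logarithmic factor from the bound for sparser graphs in [3, Proposition 4].

Like (1), Theorem 2 is a statement about the best test, and the test (4) differs from the spectral test of [3]. We do not address the tail bounds for the spectral statistic in [3, Theorem 3].

### C. Lower Bound on Critical Threshold

By [3, Theorem 4], the rate $(nk)^{-1/2}$ is optimal on complete graphs. We include a short proof so that both halves of this characterization are available here.

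**Theorem 3** (Lower Bound on $\varepsilon_{\mathsf c}$). *If $\mathcal G$ is complete, $h\ge1$, and $\xi<1/8$, then*

$$
\varepsilon_{\mathsf c}^2\ge\frac{(1-8\xi)^2}{4nk}.
$$

A restriction of this kind on $\xi$ is implicit in [3]. The null model $p\equiv\frac12$, which is used both there and in Section VI, has edge expansion exactly $1/8$ for even $n$.

## IV. Proof for Problem Formulation

*Proof of Theorem 1.* Let $b\in\mathsf{BTL}_h$, with scores $\alpha\in[1,h]^n$, attain $\rho=\rho(p)$. Define

$$
g_i\triangleq\frac{\pi_i}{\alpha_i},\qquad
c_{ij}\triangleq\frac{\alpha_i\alpha_j}{\alpha_i+\alpha_j}\in\Big[\frac12,\frac h2\Big],\qquad
J\triangleq\Big(\sum_{(i,j)}c_{ij}(g_i-g_j)^2\Big)^{1/2}.
$$

Then $\pi_ib_{ij}=c_{ij}g_i$ and $\pi_j(1-b_{ij})=c_{ij}g_j$. Hence, the terms in $D(p)$ split as

$$
(\pi_i+\pi_j)p_{ij}-\pi_j=(\pi_i+\pi_j)(p_{ij}-b_{ij})+c_{ij}(g_i-g_j).
$$

By the triangle inequality and $c_{ij}\le h/2$,

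$$
\|\pi\|_\infty D(p)\le2\|\pi\|_\infty\,\rho+\sqrt{h/2}\;J.
\tag{5}
$$

To bound $J$, multiply (2) by $g_i$ and sum over $i$. This gives $\sum_{(i,j)}\pi_ip_{ij}(g_i-g_j)=0$. Therefore,

$$
J^2\overset{\zeta_1}{=}2\sum_{(i,j)}c_{ij}g_i(g_i-g_j)
\overset{\zeta_2}{=}2\sum_{(i,j)}\pi_i(b_{ij}-p_{ij})(g_i-g_j)
\overset{\zeta_3}{\le}2\sqrt2\,\|\pi\|_\infty\,\rho\,J,
$$

where $\zeta_1$ uses the symmetry of $\mathcal E$ and $c_{ij}=c_{ji}$, $\zeta_2$ subtracts the vanishing sum just obtained, and $\zeta_3$ uses the Cauchy-Schwarz inequality and $c_{ij}\ge1/2$. So $J\le2\sqrt2\,\|\pi\|_\infty\rho$, and (5) yields $D(p)\le(2+2\sqrt h)\rho\le4\sqrt h\,\rho$. ∎

## V. Proof of Upper Bound

### A. Preliminaries

Fix any pairwise comparison model $p$, and let $w\triangleq\hat p-p$. The entries of $w$ are independent and centered, with variance at most $1/(4k)$. Expanding the square in (3) gives, for every $b\in\mathbb R^{\mathcal E}$,

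$$
U(b)=\|p-b\|^2+2\langle w,p-b\rangle+U(p).
\tag{6}
$$

The first lemma is the usual variance calculation at a fixed $b$.

**Lemma 1** (Error at a Fixed Model). *We have $\mathbb E[U(p)]=0$, and for every deterministic $b\in\mathbb R^{\mathcal E}$,*

$$
\mathbb E\big|U(b)-\|p-b\|^2\big|\le\frac{\|p-b\|}{\sqrt k}+\frac n{2k}.
$$

*Proof.* Let $X_{m,e}\triangleq Z_{m,e}-p_e$. The empirical variance on edge $e$ is $\hat p_e(1-\hat p_e)=\frac1k\sum_mX_{m,e}^2-w_e^2$. Hence,

$$
U(p)=\sum_e\frac{k^2w_e^2-\sum_mX_{m,e}^2}{k(k-1)}=\binom k2^{-1}\sum_e\sum_{l<m}X_{l,e}X_{m,e}.
$$

The products in the last sum are centered and uncorrelated, and each has variance at most $1/16$. So $\mathbb E[U(p)]=0$ and

$$
\mathbb E[U(p)^2]\le\frac{|\mathcal E|}{8k(k-1)}\le\frac{n^2}{4k^2}.
$$

Also, $\mathbb E[(2\langle w,p-b\rangle)^2]\le\|p-b\|^2/k$. The claim follows from (6) and the Cauchy-Schwarz inequality. ∎

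For each $y\in\mathbb R^{\mathcal E}$, fix a point $\beta(y)$ of $\mathsf{BTL}_h$ nearest to $y$, breaking ties arbitrarily. Let $\hat b\triangleq\beta(\hat p)$, so that $T=U(\hat b)$. The second lemma bounds the correlation between this fit and the noise. The idea is that passing to log-odds can only increase the correlation, and the log-odds of BTL models lie in a linear space of dimension at most $n$.

**Lemma 2** (Correlation of Fit and Noise). *For every deterministic $b\in\mathsf{BTL}_h$,*

$$
2\,\mathbb E\langle w,\hat b-b\rangle\le s\,\big(\mathbb E\|\hat b-b\|^2\big)^{1/2}.
$$

*Proof.* Let $L(t)\triangleq\frac14\log\frac t{1-t}$. The entries of every model in $\mathsf{BTL}_h$ lie in $[\frac1{1+h},\frac h{1+h}]$, and on this interval,

$$
1\le L'(t)=\frac1{4t(1-t)}\le\frac{(1+h)^2}{4h}\le h.
\tag{7}
$$

**Passing to log-odds:** For any $y,y'$, add the inequalities $\|y-\beta(y)\|^2\le\|y-\beta(y')\|^2$ and $\|y'-\beta(y')\|^2\le\|y'-\beta(y)\|^2$ to get

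$$
\langle y-y',\beta(y)-\beta(y')\rangle\ge0.
$$

In particular, $\beta(y)_e$ is non-decreasing in $y_e$ when the other entries of $y$ are held fixed. By (7), so is $L(\beta(y)_e)-\beta(y)_e$. Condition on all entries of $\hat p$ other than $\hat p_e$, and let $f$ denote the latter function of $y_e$. Since $w_e$ is centered and independent of the other entries, the conditional expectation satisfies

$$
\mathbb E[w_ef(\hat p_e)]=\mathbb E\big[(\hat p_e-p_e)\big(f(\hat p_e)-f(p_e)\big)\big]\ge0.
\tag{8}
$$

Averaging and summing over $e$ gives $\mathbb E\langle w,\hat b\rangle\le\mathbb E\langle w,L(\hat b)\rangle$. Since $b$ is deterministic and $\mathbb E[w]=0$, this is the same as

$$
\mathbb E\langle w,\hat b-b\rangle\le\mathbb E\langle w,L(\hat b)-L(b)\rangle.
\tag{9}
$$

**Projecting the noise:** The map $L$ sends the BTL model with scores $\alpha$ to the vector with entries $\frac14(\log\alpha_j-\log\alpha_i)$. So $L(\hat b)-L(b)$ lies in the subspace $\{(\theta_j-\theta_i)_{(i,j)\in\mathcal E}:\theta\in\mathbb R^n\}$. Let $Q$ be the orthogonal projection onto this subspace. Its trace is at most $n$, and hence

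$$
\mathbb E\|Qw\|^2=\sum_eQ_{ee}\,\mathrm{var}(w_e)\le\frac n{4k}.
\tag{10}
$$

Moreover, by (7),

$$
\langle w,L(\hat b)-L(b)\rangle=\langle Qw,L(\hat b)-L(b)\rangle\le h\,\|Qw\|\,\|\hat b-b\|.
$$

Insert this into (9), and apply the Cauchy-Schwarz inequality and (10). Since $h\sqrt{n/(4k)}=s/2$, the lemma follows. ∎

### B. Proof of Theorem 2

**Accuracy of $T$:** Let $p$ be any pairwise comparison model, and let $b^*\in\mathsf{BTL}_h$ attain $\rho=\rho(p)$. Since $\hat b\in\mathsf{BTL}_h$, we can write $(\mathbb E\|p-\hat b\|^2)^{1/2}=\rho+x$ with $x\ge0$. The triangle inequality then gives $(\mathbb E\|\hat b-b^*\|^2)^{1/2}\le2\rho+x$. Hence,

$$
\begin{aligned}
\mathbb E|U(b^*)-T|
&\overset{\zeta_1}{=}\rho^2-(\rho+x)^2+2\,\mathbb E\langle w,\hat b-b^*\rangle\\
&\overset{\zeta_2}{\le}-x^2+s(2\rho+x)\\
&\le2s\rho+\frac{s^2}4,
\end{aligned}
$$

where $\zeta_1$ follows from $U(b^*)\ge T=U(\hat b)$ and (6), and $\zeta_2$ follows from Lemma 2 and $\rho x\ge0$. Now apply Lemma 1 with $b=b^*$. Since $1/\sqrt k\le s$ and $n/k\le s^2$, we obtain

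$$
\mathbb E|T-\rho^2|\le3s\rho+s^2.
\tag{11}
$$

**Type I error:** If $p\in\mathcal M_0$, then $\rho=0$. By (11) and Markov's inequality, $\mathbb P_p(T\ge128s^2)\le1/128$.

**Type II error:** Let $\epsilon=64h^{3/2}/\sqrt{nk}$ and $p\in\mathcal M(\epsilon)$. Theorem 1 gives $\rho\ge n\epsilon/(4\sqrt h)=16s$, so that $128s^2\le\rho^2/2$. By (11) and Markov's inequality,

$$
\mathbb P_p(T<128s^2)\le\mathbb P_p\Big(|T-\rho^2|>\frac{\rho^2}2\Big)\le\frac{6s}\rho+\frac{2s^2}{\rho^2}\le\frac38+\frac1{128}.
$$

The two error probabilities of the test (4) sum to less than $\frac12$. Therefore, $\varepsilon_{\mathsf c}^2\le\epsilon^2=2^{12}h^3/(nk)$. ∎

## VI. Proof of Lower Bound

As in [3], we use the Ingster-Suslina method [15]. We apply it to the classical mixture over independent signs. Our alternatives violate $p_{ij}+p_{ji}=1$, which Definition 1 allows.

*Proof of Theorem 3.* Let $\eta\triangleq(1-8\xi)/\sqrt{8nk}$. For signs $\tau_{ij}=\tau_{ji}\in\{\pm1\}$, let $p^\tau_{ij}\triangleq\frac12+\eta\tau_{ij}$, and let $p^0\equiv\frac12$.

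Each of these models has a symmetric canonical Markov matrix, so $\pi$ is uniform and Assumption 2 holds. Assumption 1 holds as well, because $d_{\max}=n$ and $2\eta\le1-8\xi$ give

$$
\sum_{i\in A,\,j\notin A}\pi_iS_{ij}\ge\frac{1-2\eta}4\,\pi(A)(1-\pi(A))\ge\xi\min\{\pi(A),1-\pi(A)\}.
$$

Furthermore, $D(p^0)=0$ and $D(p^\tau)=2\eta\sqrt{n(n-1)}\ge\sqrt2\,\eta n$. Hence, $p^0\in\mathcal M_0$, and $p^\tau\in\mathcal M(\epsilon)$ whenever $\epsilon\le\sqrt2\,\eta$.

Let $\mathbb P_0$ be the law of $\mathcal Z$ under $p^0$, and let $\bar{\mathbb P}$ be the uniform mixture of its laws under the models $p^\tau$. Each unordered pair carries $2k$ observations. So, for independent uniform sign patterns $\tau$ and $\tau'$,

$$
1+\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0)
=\mathbb E\prod_{i<j}(1+4\eta^2\tau_{ij}\tau'_{ij})^{2k}
\le\cosh(8k\eta^2)^{\binom n2}
\le\exp(16n^2k^2\eta^4)\le\exp(1/4)<2.
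$$

The total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ is at most $\frac12\sqrt{\chi^2}<\frac12$. Thus, $\mathcal R_{\mathsf m}[\mathcal G,\epsilon]>\frac12$ for all $\epsilon\le\sqrt2\,\eta$, which gives $\varepsilon_{\mathsf c}^2\ge2\eta^2$. ∎

## VII. Conclusion

We derived the main theorem of [3] from two inequalities that hold for every pairwise comparison model. Theorem 1 bounds the separation distance by the Euclidean distance to the BTL class, and (11) shows that the debiased least squares residual estimates the square of that distance. Edge expansion enters neither inequality, and the principal ratio serves only to place the null models in $\mathsf{BTL}_h$. We have not tried to optimize the power of $h$ or the rate on sparse graphs, and both are natural directions for further work.

## Appendix: A Test Based on Convex Optimization

This appendix is not needed for Theorem 2. The minimization in (3) is not convex, but the maximum likelihood fit can be used in its place. Let $\tilde u$ maximize the strictly concave function

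$$
u\mapsto\langle\hat p,u\rangle-\sum_e\log(1+\exp(u_e))
$$

over the compact convex set $4L(\mathsf{BTL}_h)=\{(\theta_j-\theta_i)_{(i,j)\in\mathcal E}:\theta\in[0,\log h]^n\}$. Define $\tilde b\in\mathsf{BTL}_h$ by $4L(\tilde b)=\tilde u$, and let $\tilde T\triangleq U(\tilde b)$.

**Proposition 1** (Maximum Likelihood Variant). *In the setting of Theorem 2, the test $\mathbb 1\{\tilde T\ge128s^2\}$ has risk less than $\frac12$ at $\epsilon=64h^{3/2}/\sqrt{nk}$.*

*Proof.* Since $\tilde T\ge T$, the type II error is still at most $\frac38+\frac1{128}$.

Now let $p\in\mathcal M_0$, and put $v\triangleq L(\tilde b)-L(p)$. First-order optimality of $\tilde u$ gives $\langle\hat p-\tilde b,v\rangle\ge0$. Together with (7), this yields

$$
\|\tilde b-p\|^2\le\langle\tilde b-p,v\rangle\le\langle w,v\rangle\le h\,\|Qw\|\,\|\tilde b-p\|.
$$

So $\mathbb E\|\tilde b-p\|^2\le s^2/4$ by (10).

If $u$ and $u'$ are the maximizers for data $y$ and $y'$, then adding their two optimality inequalities gives $\langle y-y',u-u'\rangle\ge0$. Hence, $\tilde b_e$ is non-decreasing in $\hat p_e$, and $\mathbb E\langle w,\tilde b\rangle\ge0$ as in (8). By (6) and Lemma 1, it follows that $\mathbb E[\tilde T]\le s^2/4$. Finally, $\tilde T\ge T$ and (11) give

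$$
\mathbb E|\tilde T|\le\mathbb E[\tilde T-T]+\mathbb E|T|\le\frac{s^2}4+2s^2\le3s^2.
$$

The type I error is therefore at most $3/128$, and the two errors sum to less than $\frac12$. ∎
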